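# An elementary proof of the boundary stress estimate for peristaltic pumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape sensitivities of a peristaltic pump are computed from the stress on its walls. Walker and Shelley proved that a variational recovery of this stress from a Taylor–Hood solution has $L^2$ error $O(h^{3/2})$. Their setting is a two dimensional periodic channel with $C^3$ walls, a Navier–Stokes solution in $H^3\times H^2$, and a shape regular, quasi-uniform mesh that fits the channel exactly. They take the standard $O(h^2)$ energy error estimate as given. We give an elementary proof from the same starting point. It needs no fractional Sobolev spaces, no Bramble–Hilbert lemma and no Sobolev embedding. The main step is to differentiate the squared error of the boundary projection in the normal direction.

## 1. Introduction

A peristaltic pump moves fluid by passing a wave along the walls of a channel. To improve the wave by a gradient method, one needs the stress that the fluid exerts on those walls. The usual finite element theory controls the stress only in $L^2$ of the fluid domain, and this norm does not control boundary values. A separate estimate is therefore required.

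Recovering boundary fluxes from the weak form is a classical technique; see Douglas, Dupont and Wheeler [2] and Pehlivanov, Lazarov, Carey and Chow [3]. Walker and Shelley adapted the analysis of [3] to Navier–Stokes flow and obtained the rate $h^{3/2}$ [1, Theorem 4]. Besides the energy error estimate and inverse estimates, their proof quotes three results:

- the trace theorem from $H^2(\Omega)$ to $H^{3/2}(\Gamma)$;
- a fractional Bramble–Hilbert lemma;
- the $H^1$ continuity of the convective form, which rests on a Sobolev embedding.

The first two can be exchanged for elementwise trace inequalities and interpolation theory on triangles, as in [4, Section 5.1]. Sharper flux estimates for scalar equations are known, but they require duality together with Besov or weighted estimates [4–6].

In this paper, we prove the Walker–Shelley theorem without any of those three results and without interpolation theory on triangles. Along the wall, piecewise linear functions approximate an $H^2$ function to order $h^2$ and an $H^1$ function to order $h$. The fundamental theorem of calculus, applied in the normal direction, bounds the squared best approximation error of the wall stress by the product $h^2\cdot h$. The convective term needs only the Cauchy–Schwarz inequality, because in two dimensions the maximum of a hat function is comparable to the $L^2$ norm of its gradient.

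Several ideas are borrowed. Testing with a function that vanishes at interior nodes comes from [1,3]. Splitting the error with the boundary $L^2$ projection is standard; see, for instance, [7]. Differentiating a squared norm is the usual proof of the multiplicative trace inequality [8, Section 1.6], and is related to the trace method of interpolation [9, Chapter 1]. The simplification here comes from projecting first and differentiating afterwards, and from measuring the test function in the maximum norm.

Sections 2 and 3 describe the flow and its discretization. Section 4 contains the whole proof, and Section 5 concludes. Appendix A, which is independent of the proof, gives a short derivation of the sensitivity formulas of [1] under the smoothness assumed there.

## 2. Fluid problem

We identify the two ends of one wavelength of the channel. The fluid domain $\Omega$ then lies in the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, all functions are periodic, and the boundary consists of the two walls, $\Gamma=\Gamma^+\cup\Gamma^-$. As in [1, Remark 5 and Lemma 2], we take $\Gamma$ to be $C^3$; Remark 2 below treats $C^2$ walls. Let $\nu$ be the outer unit normal and $\tau=(-\nu_2,\nu_1)$ the unit tangent.

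In the frame of the wave, the velocity and pressure satisfy

$$
(\mathbf u\cdot\nabla)\mathbf u=\nabla\cdot\boldsymbol\sigma,\quad \nabla\cdot\mathbf u=0\quad\text{in }\Omega,\qquad \mathbf u=\pm\tau\quad\text{on }\Gamma^\pm, \tag{1}
$$

where $\boldsymbol\sigma=-pI+Re^{-1}D(\mathbf u)$ and $D(\mathbf u)=\nabla\mathbf u+(\nabla\mathbf u)^\dagger$. We assume

$$
M:=\|\mathbf u\|_{H^3(\Omega)}+\|p\|_{H^2(\Omega)}<\infty, \tag{2}
$$

so that $\|\boldsymbol\sigma\|_{H^2(\Omega)}\le CM$. Integration by parts gives

$$
\int_\Gamma\boldsymbol\sigma\nu\cdot\mathbf v=\int_\Omega\boldsymbol\sigma:\nabla\mathbf v+\int_\Omega[(\mathbf u\cdot\nabla)\mathbf u]\cdot\mathbf v\qquad\text{for all Lipschitz }\mathbf v. \tag{3}
$$

We write $\|\cdot\|_\Gamma$ and $\|\cdot\|_\Omega$ for the $L^2$ norms on $\Gamma$ and $\Omega$.

## 3. Finite element method

### 3.1. Mesh and discrete stress

As in [1, Section 6.2.1], the mesh is conforming, shape regular and quasi-uniform, and it covers $\Omega$ exactly. To include curved walls, we allow mapped triangles [10].

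Precisely, each triangle $T$ is the image of an equilateral triangle of side $h$ under a map $F_T$, where $F_T$ and $F_T^{-1}$ have Lipschitz constants at most $C_0$. The parametrization $\gamma:[0,h]\to\Gamma$ induced on each wall edge is $C^2$, with $|\gamma''|\le C_0$. Neighboring maps parametrize their common edge in the same way. A function is called linear on $T$ if its composition with $F_T$ is affine. For straight triangles, these are just the usual mesh conditions. Throughout, $C$ depends only on $\Omega$, $Re$ and $C_0$.

Let $\mathbb W_h$ be the space of continuous piecewise linear vector fields that vanish at all interior vertices. Let $\mathbb B_h$ be the space of their traces, that is, all continuous piecewise linear fields on $\Gamma$.

Given an approximate solution $(\mathbf u_h,p_h)\in H^1(\Omega)^2\times L^2(\Omega)$, put $\boldsymbol\sigma_h=-p_hI+Re^{-1}D(\mathbf u_h)$. The discrete boundary stress $(\boldsymbol\sigma\nu)_h\in\mathbb B_h$ of [1, Eq. (57)] is defined by

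$$
\int_\Gamma(\boldsymbol\sigma\nu)_h\cdot\mathbf v=\int_\Omega\boldsymbol\sigma_h:\nabla\mathbf v+\int_\Omega[(\mathbf u_h\cdot\nabla)\mathbf u_h]\cdot\mathbf v\qquad\text{for all }\mathbf v\in\mathbb W_h. \tag{4}
$$

### 3.2. Discretization error

The analysis in [1] starts from the standard energy estimate for the Taylor–Hood element (continuous quadratic velocity and continuous linear pressure):

$$
\eta:=\|\mathbf u-\mathbf u_h\|_{H^1(\Omega)}+\|p-p_h\|_\Omega\le C_1h^2M, \tag{5}
$$

with $C_1$ independent of $h$. It is quoted there from the literature as Theorem 3, and we take it as given in the same way.

**Remark 1.** The textbook theory behind (5) concerns a nonsingular solution, small $h$, sufficiently accurate boundary data and equally normalized pressures; see [11, Chapter IV]. We use no property of the discrete solution other than (5), so our proof applies whenever that of [1] does. The additional error from replacing a curved wall by a polygon is outside the theorem, both in [1] and here.

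## 4. Stress approximation

Let $\Pi$ be the $L^2(\Gamma)$-orthogonal projection onto $\mathbb B_h$, and let $R=I-\Pi$.

### 4.1. Preliminary estimates

We need two familiar facts about piecewise linear functions, and we prove both.

**Lemma 1.** *For $k=1,2$, $\mathbf g\in H^k(\Gamma)^2$ and $\mathbf v\in\mathbb W_h$,*

$$
\|R\mathbf g\|_\Gamma\le Ch^k\|\mathbf g\|_{H^k(\Gamma)}, \tag{6}
$$

$$
\|\nabla\mathbf v\|_\Omega+\|\mathbf v\|_{L^\infty(\Omega)}\le Ch^{-1/2}\|\mathbf v\|_\Gamma. \tag{7}
$$

**Proof.** Parametrize a wall edge by $[0,h]$, and let $f$ be a component $g$ of $\mathbf g$ minus its linear interpolant. Since $f$ has a zero, $\|f\|\le h\|f'\|$ in $L^2(0,h)$. Since $f'$ is $g'$ minus its mean, $\|f'\|\le\|g'\|$. If $k=2$, then $f'$ also has a zero, so $\|f'\|\le h\|g''\|$. Square, sum over the edges and use the bounds on $\gamma$. This gives (6), because $\Pi\mathbf g$ is at least as close to $\mathbf g$ as the interpolant is.

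For (7), let $m^2=\sum_i|\mathbf v(\mathbf x_i)|^2$, summed over the wall vertices. Clearly $|\mathbf v|\le m$. Each triangle $T$ has area at most $Ch^2$, and on it $|\nabla\mathbf v|\le Ch^{-1}\max_{\mathbf x_i\in T}|\mathbf v(\mathbf x_i)|$. A bounded number of triangles meet at each vertex, so $\|\nabla\mathbf v\|_\Omega\le Cm$. Finally, a linear function on $[0,h]$ with end values $\mathbf a,\mathbf b$ has squared norm $\frac h6(|\mathbf a|^2+|\mathbf b|^2+|\mathbf a+\mathbf b|^2)$. Hence $hm^2\le C\|\mathbf v\|_\Gamma^2$. □

### 4.2. Error estimate for the boundary stress

**Theorem 1.** *Let $\Gamma$ be $C^3$, let $(\mathbf u,p)$ satisfy (1) and (2), and let the mesh be as in Section 3.1. For any $(\mathbf u_h,p_h)\in H^1(\Omega)^2\times L^2(\Omega)$ with energy error $\eta$, the stress defined by (4) satisfies*

$$
\|\boldsymbol\sigma\nu-(\boldsymbol\sigma\nu)_h\|_\Gamma\le C\big(h^{3/2}M+Kh^{-1/2}\eta\big), \tag{8}
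$$

*where $K=1+\|\mathbf u\|_{H^1(\Omega)}+\|\mathbf u_h\|_{H^1(\Omega)}$. In particular, under the Taylor–Hood estimate (5),*

$$
\|\boldsymbol\sigma\nu-(\boldsymbol\sigma\nu)_h\|_{L^2(\Gamma)}\le C_2h^{3/2}\big(\|\mathbf u\|_{H^3(\Omega)}+\|p\|_{H^2(\Omega)}\big), \tag{9}
$$

*with $C_2$ independent of $h$.*

**Proof.** Let $\mathbf e=\boldsymbol\sigma\nu-(\boldsymbol\sigma\nu)_h$, and let $\mathbf v\in\mathbb W_h$ have trace $\Pi\mathbf e$. Since $R$ vanishes on $\mathbb B_h$,

$$
\|\mathbf e\|_\Gamma^2=\|R(\boldsymbol\sigma\nu)\|_\Gamma^2+\|\mathbf v\|_\Gamma^2. \tag{10}
$$

For the first term, fix $d>0$, depending only on $\Omega$, such that $(\mathbf x,t)\mapsto\mathbf x-t\nu(\mathbf x)$ is a $C^2$ diffeomorphism of $\Gamma\times[0,d]$ onto a strip in $\overline\Omega$. Set

$$
\mathbf w(\mathbf x,t)=(1-t/d)\,\boldsymbol\sigma(\mathbf x-t\nu(\mathbf x))\,\nu(\mathbf x).
$$

Then $\mathbf w(\cdot,0)=\boldsymbol\sigma\nu$ and $\mathbf w(\cdot,d)=\mathbf 0$, and the chain rule gives $\|\mathbf w\|_{H^2(\Gamma\times(0,d))}\le CM$. The operator $R$ is bounded on $L^2(\Gamma)$ and independent of $t$, so it commutes with $\partial_t$. Integrate $\frac{d}{dt}\|R\mathbf w\|_\Gamma^2$, and apply (6) to $\mathbf w$ with $k=2$ and to $\partial_t\mathbf w$ with $k=1$:

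$$
\begin{aligned}
\|R(\boldsymbol\sigma\nu)\|_\Gamma^2&=-2\int_0^d\!\!\int_\Gamma R\mathbf w\cdot R\,\partial_t\mathbf w\\
&\le Ch^3\int_0^d\|\mathbf w\|_{H^2(\Gamma)}\|\partial_t\mathbf w\|_{H^1(\Gamma)}\,dt\le Ch^3M^2.
\end{aligned} \tag{11}
$$

For the second term, subtract (4) from (3), and use the Cauchy–Schwarz inequality and (7):

$$
\begin{aligned}
\|\mathbf v\|_\Gamma^2=\int_\Gamma\mathbf e\cdot\mathbf v
&=\int_\Omega(\boldsymbol\sigma-\boldsymbol\sigma_h):\nabla\mathbf v+\int_\Omega\big[((\mathbf u-\mathbf u_h)\cdot\nabla)\mathbf u+(\mathbf u_h\cdot\nabla)(\mathbf u-\mathbf u_h)\big]\cdot\mathbf v\\
&\le C\eta\|\nabla\mathbf v\|_\Omega+K\eta\|\mathbf v\|_{L^\infty(\Omega)}\le CKh^{-1/2}\eta\,\|\mathbf v\|_\Gamma.
\end{aligned} \tag{12}
$$

Equations (10)–(12) give (8). Under (5), $K\le1+2\|\mathbf u\|_{H^1(\Omega)}+C_1h^2M$ is bounded independently of $h$, and (9) follows. □

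Estimate (9) is [1, Theorem 4]. The constant depends on the flow only through $K$, and the same dependence enters in [1, Eq. (62)].

**Remark 2 ($C^2$ walls).** The admissible shapes in [1] are only required to be $C^2$. If (2) and (5) hold for such a shape, then so does (9), with a constant that also depends on $\|\mathbf u\|_{H^2(\Omega)}$. Only the choice of $\mathbf w$ changes. Take a smooth field $\mathbf n$ with $\mathbf n\cdot\nu>0$ on $\Gamma$, so that $\mathbf x-t\mathbf n(\mathbf x)$ gives $C^2$ coordinates on a thin strip. The boundary condition says that $\nu=\pm(u_2,-u_1)$ on $\Gamma^\pm$. The field $\mathbf G=\boldsymbol\sigma\,(u_2,-u_1)^\dagger$ satisfies $\|\mathbf G\|_{H^2(\Omega)}\le CM\|\mathbf u\|_{H^2(\Omega)}$, because $H^2(\Omega)$ is an algebra. Now use $\mathbf w=\pm(1-t/d)\,\mathbf G(\mathbf x-t\mathbf n(\mathbf x))$ in (11).

## 5. Conclusion

On an exactly fitted quasi-uniform mesh, the passage from the energy estimate to the boundary stress estimate reduces to the two computations (11) and (12). The first bounds the distance from $\boldsymbol\sigma\nu$ to $\mathbb B_h$ by one dimensional calculus. The second uses only the $L^2$ error of the stress and the $L^1$ error of the convective term. Neither uses the discrete flow equations, so (8) also covers other elements and inexact nonlinear solves.

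## Appendix A. Shape sensitivities

We show how the wall stress enters the derivatives of the power and the flux,

$$
J=\int_\Gamma(\mathbf u+\mathbf e_1)\cdot\boldsymbol\sigma\nu,\qquad Q=\int_\Omega(1+\mathbf u\cdot\mathbf e_1).
$$

As in [1, Sections 3 and 4], we assume here that the walls and the flow are smooth, that the flow depends smoothly on a deformation with velocity $\mathbf V$, and that the adjoint problems below have smooth solutions. For Stokes flow with a different wall speed, related formulas are given in [12], including an analogue of (15).

Put $\theta=\mathbf V\cdot\nu$, $\varepsilon=\mathbf u\cdot\tau=\pm1$ and $b=\tau\cdot\boldsymbol\sigma\nu$. Define the curvature by $\partial_\tau\tau=-\kappa\nu$. For a divergence free field $\mathbf y$ with stress $\mathbf Y=-qI+Re^{-1}D(\mathbf y)$, let

$$
\mathcal A(\mathbf y,\mathbf Y)=-\sum_j u_j\nabla y_j-(\mathbf u\cdot\nabla)\mathbf y-\nabla\cdot\mathbf Y.
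$$

The adjoint states of [1] solve $\mathcal A(\mathbf r,\mathbf S)=\mathbf 0$ with $\mathbf r=\mathbf u$ on $\Gamma$, and $\mathcal A(\mathbf z,\mathbf H)=\mathbf e_1$ with $\mathbf z=\mathbf 0$ on $\Gamma$. Primes now denote Eulerian shape derivatives.

**Proposition 1.** *Under these smoothness assumptions,*

$$
\delta J=\int_\Gamma\big[\mathbf u'\cdot(\boldsymbol\sigma+\mathbf S)\nu+Re\,b^2\theta\big],\qquad
\delta Q=\int_\Gamma\big[(1+\mathbf u\cdot\mathbf e_1)\theta-\mathbf u'\cdot\mathbf H\nu\big], \tag{13}
$$

*where*

$$
\mathbf u'=\varepsilon(\partial_\tau\theta)\,\nu-\theta\,(Re\,b+\varepsilon\kappa)\,\tau\qquad\text{on }\Gamma. \tag{14}
$$

Since $\partial_\tau\theta=\nu\cdot\partial_\tau\mathbf V+\kappa\,\mathbf V\cdot\tau$, these are Eqs. (28) and (35) of [1].

**Proof.** On $\Gamma$, the condition $\mathbf u=\varepsilon\tau$, incompressibility and the definition of $b$ give

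$$
\partial_\tau\mathbf u=-\varepsilon\kappa\nu,\qquad\partial_\nu\mathbf u=(Re\,b+\varepsilon\kappa)\tau,\qquad\boldsymbol\sigma:\nabla\mathbf u=Re\,b^2. \tag{15}
$$

The material derivative of the unit tangent is $(\nu\cdot\partial_\tau\mathbf V)\nu$. Hence $\mathbf u'=\varepsilon(\nu\cdot\partial_\tau\mathbf V)\nu-(\mathbf V\cdot\nabla)\mathbf u$, which is (14).

Differentiating (1) gives $(\mathbf u'\cdot\nabla)\mathbf u+(\mathbf u\cdot\nabla)\mathbf u'=\nabla\cdot\boldsymbol\sigma'$ and $\nabla\cdot\mathbf u'=0$. Multiply the first equation by a divergence free $\mathbf y$ that vanishes on $\Gamma$, and integrate by parts. Since $\boldsymbol\sigma':\nabla\mathbf y=\mathbf Y:\nabla\mathbf u'$, we obtain

$$
\int_\Omega\mathcal A(\mathbf y,\mathbf Y)\cdot\mathbf u'=-\int_\Gamma\mathbf u'\cdot\mathbf Y\nu. \tag{16}
$$

The choice $\mathbf y=\mathbf z$ and the transport theorem give $\delta Q$.

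Next take $\mathbf y=\mathbf r-\mathbf u$ and $\mathbf Y=\mathbf S-\boldsymbol\sigma$. By (1), $\mathcal A(\mathbf y,\mathbf Y)=2\nabla\cdot\boldsymbol\sigma+\frac12\nabla(|\mathbf u|^2-1)$. The gradient contributes nothing to (16), because $|\mathbf u|=1$ on $\Gamma$ and $\nabla\cdot\mathbf u'=0$. Thus

$$
2\int_\Omega\boldsymbol\sigma:\nabla\mathbf u'=2\int_\Gamma\mathbf u'\cdot\boldsymbol\sigma\nu-2\int_\Omega(\nabla\cdot\boldsymbol\sigma)\cdot\mathbf u'=\int_\Gamma\mathbf u'\cdot(\boldsymbol\sigma+\mathbf S)\nu. \tag{17}
$$

Finally, put $\mathbf v=\mathbf u+\mathbf e_1$ in (3). The convective term equals $\frac12\int_\Gamma(\mathbf u\cdot\nu)|\mathbf u+\mathbf e_1|^2=0$, so $J=\int_\Omega\boldsymbol\sigma:\nabla\mathbf u=(2Re)^{-1}\int_\Omega|D(\mathbf u)|^2$. The transport theorem and (15) give $\delta J=2\int_\Omega\boldsymbol\sigma:\nabla\mathbf u'+Re\int_\Gamma b^2\theta$, and (17) completes the proof. □
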